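# Approximative Learning of Regular Languages by Pumping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fernau proved that, for every distinguishing function $f$, each regular language has a smallest $f$-distinguishable superset, and that this superset is identifiable in the limit from positive data. We give a short, self-contained proof that uses only product automata and the pigeonhole principle. The proof also shows when learning is complete. If the target has an automaton with $m$ states and $f$ takes values in $F$, then the target's words of length less than $2m|F|$ suffice.

## 1 Introduction

In Gold's model of identification in the limit from positive data [6], a learner reads an enumeration of a language and must eventually settle on a description of it. No learner succeeds on all regular languages. Kobayashi and Yokomori [9] therefore proposed asking for the *upper-best approximation* of the target, that is, its smallest superset in a given hypothesis class.

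In [10], they showed that this goal can be met for all regular targets when the hypotheses are Angluin's $k$-reversible languages [2]. Related families are treated in [7]. Fernau extended the result to every class of function distinguishable languages [5, Theorems 15 and 16]. We reprove these two theorems.

The proof in [5], which follows [10], passes to the larger class of pseudo-$f$-distinguishable languages. It builds a hull of the target in that class by an infinite iteration, controls the quotients of the hull by induction over the stages, and returns to automata through a characterization theorem from [4]. For convergence, it prepares characteristic samples and ascending unions and then refers to [10].

Our proof needs none of these steps. By deleting two loops from a long word, we show that *a regular language has the same $f$-distinguishable supersets as the finite set of its short words*. So only finite sets have to be approximated, and a product automaton does this. Existence of the approximation and convergence of the learner both follow at once.

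The ingredients have earlier sources. Deleting two loops is the classical way of obtaining test sets for morphisms on regular languages; see [3, 8] for that subject. Tracing two accepting runs backwards and closure under intersection are due to Angluin [2] for reversible languages and to Fernau [4, 5] in general. Keeping a hypothesis until it is contradicted is the conservative strategy of [1]. Our contribution is to use the test set argument in place of the hull construction and the separate convergence proof. No result from these papers is assumed in the proofs.

Sections 2 and 3 fix notation. Section 4 treats finite samples, and Section 5 contains the pumping argument and the two theorems. Section 6 comments on the length bound and on efficiency.

## 2 General definitions

Fix a finite alphabet $T$, and write $\lambda$ for the empty word. An *automaton* is a deterministic finite automaton over $T$, with a possibly partial transition function, in which every state is accessible. For an automaton $A$, we write $L(A)$ for its language and $A(u)$ for the state reached on reading $u$, if there is one.

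The *product* $A_1\times\dots\times A_r$ runs its factors in parallel. Its states are the tuples $(A_1(u),\dots,A_r(u))$ for the words $u$ that all factors can read, and a tuple is final if all its coordinates are. It accepts $L(A_1)\cap\dots\cap L(A_r)$.

## 3 Distinguishing functions

**Definition 1** ([4, 5]) A map $f$ from $T^*$ to a finite set $F$ is a *distinguishing function* if $f(u)=f(v)$ implies $f(us)=f(vs)$ for all $u,v,s\in T^*$.

From now on, $f:T^*\to F$ is an arbitrary fixed distinguishing function. It is computed by the automaton $A_f$ with states $f(u)$, initial state $f(\lambda)$ and transitions $f(u)\xrightarrow{a}f(ua)$. We make every state of $A_f$ final, so that $L(A_f)=T^*$.

## 4 Function distinguishable languages

**Definition 2** ([4, 5]) An automaton is *$f$-distinguishable* if it satisfies two conditions.

- **(D1)** All words leading to the same state $q$ have the same $f$-value, which is denoted by $f(q)$.
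- **(D2)** Two states with the same $f$-value are equal whenever they are both final or have the same $a$-successor for some letter $a$.

The languages of these automata form the class $f$-DL.

For example, $A_f$ is $f$-distinguishable, because each of its states is its own $f$-value.

**Lemma 3** *From a finite set $S\subseteq T^*$, one can compute an $f$-distinguishable automaton $H(S)$ that accepts the smallest language in $f$-DL containing $S$.*

*Proof.* Call an $f$-distinguishable automaton $B$ a *candidate* if $S\subseteq L(B)$, and put $N=1+\sum_{w\in S}|w|$. Restrict a candidate $B$ to its initial state and the states visited by words of $S$. This preserves (D1) and (D2), so it gives a candidate with at most $N$ states whose language is contained in $L(B)$.

Let $B_1,\dots,B_r$ be all candidates with at most $N$ states, up to renaming of states. There is at least one, since $A_f$ is a candidate. They can be listed by finite search: the states of $B\times A_f$ are exactly the pairs $(B(u),f(u))$, so (D1) and (D2) can be checked for any automaton $B$. Put
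$$H(S)=B_1\times\dots\times B_r .$$
Then $S\subseteq L(H(S))\subseteq L(B)$ for every candidate $B$.

A word leading to $(q_1,\dots,q_r)$ has $f$-value $f(q_i)$ for each $i$, so $H(S)$ satisfies (D1). If two of its states satisfy the hypothesis of (D2), then so do their $i$-th coordinates in $B_i$, for each $i$. Hence they agree in every coordinate, and $H(S)$ satisfies (D2). □

## 5 Approximation

We use the notions of Kobayashi and Yokomori [9, 10]. The *upper-best approximation* of a language $L$ with respect to $f$-DL is the language in $f$-DL that contains $L$ and is contained in every other such language, if it exists. An inference machine *identifies it in the limit from positive data* if, on every enumeration $w_1,w_2,\dots$ of $L$, with repetitions allowed, its outputs are eventually one fixed automaton accepting this approximation.

**Lemma 4** *Let $L$ be accepted by an automaton $A$ with $m$ states, and put*
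$$S_L=\{\,w\in L : |w|<2m|F|\,\}.$$
*Every $f$-distinguishable automaton $B$ that accepts all words of $S_L$ accepts all words of $L$.*

*Proof.* Suppose not, and let $w$ be a shortest word of $L$ that $B$ does not accept. Then $w$ has more than $2m|F|$ prefixes $u$, while the pair $(A(u),f(u))$ takes at most $m|F|$ values. So three distinct prefixes $x$, $xy$, $xyz$ give the same pair. Write $w=xyzt$. The nonempty words $y$ and $z$ label loops at the state $A(x)$, so
$$xt,\qquad xyt,\qquad xzt$$
belong to $L$. They are shorter than $w$, so $B$ accepts them.

Follow the runs of $B$ on $xt$ and $xyt$ backwards along $t$. For each prefix $s$ of $t$, the states $B(xs)$ and $B(xys)$ have the same $f$-value, because $f(x)=f(xy)$. For $s=t$ they are both final, hence equal by (D2). If they are equal for a prefix $sa$ with $a\in T$, then they are equal for $s$, again by (D2). Thus $B(x)=B(xy)$.

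Since $B$ accepts $x\,zt$, it also accepts $xy\,zt=w$, a contradiction. □

**Theorem 5** *For every distinguishing function $f$, every regular language $L$ has an upper-best approximation with respect to $f$-DL. It equals the upper-best approximation of any finite set $S$ with $S_L\subseteq S\subseteq L$.*

*Proof.* By Lemma 4, any such $S$, for instance $S_L$ itself, has the same supersets in $f$-DL as $L$. By Lemma 3, there is a smallest one. □

**Theorem 6** *For every distinguishing function $f$, there is an inference machine that identifies, in the limit from positive data, the upper-best approximation of every regular language with respect to $f$-DL.*

*Proof.* Put $S_i=\{w_1,\dots,w_i\}$. The machine starts with $D_0=H(\emptyset)$ and, on reading $w_i$, outputs
$$D_i=\begin{cases}D_{i-1}&\text{if } D_{i-1}\text{ accepts } w_i,\\ H(S_i)&\text{otherwise.}\end{cases}$$
If the upper-best approximation of $S_{i-1}$ contains $w_i$, then it is also that of $S_i$. So $L(D_i)$ is always the upper-best approximation of $S_i$.

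Let the input enumerate a regular language $L$. Since $S_L$ is finite, $S_L\subseteq S_i$ for some $i$. By Theorem 5, $L(D_i)$ is then the upper-best approximation of $L$. In particular, $D_i$ accepts every later input, so the output never changes again. □

## 6 Discussion

Theorems 5 and 6 contain Theorems 15 and 16 of [5], respectively. Every member of $f$-DL is its own approximation, so the identifiability of $f$-DL, first shown in [4], follows as a special case.

The length bound in Lemma 4 cannot be lowered in general. Take $|F|=1$ and $L=a^{m-1}(a^m)^*$, which has an automaton with $m$ states. The only word of $L$ of length less than $2m-1$ is $a^{m-1}$. The language $\{a^{m-1}\}$ is in $f$-DL and does not contain $L$.

The theorems make no claim about running time, and the search in Lemma 3 is slow. However, Section 5 uses only the statement of that lemma, so any procedure meeting it can serve as $H$. One such procedure is Fernau's state merging algorithm [4], which returns an $f$-distinguishable automaton for the smallest language in $f$-DL containing a finite sample. Theorem 5 therefore applies to that practical learner as well. Its hypotheses accept the upper-best approximation of a regular target as soon as the target's words of length less than $2m|F|$ have appeared.
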